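# Cost Splitting in Multi-Cluster Aggregative Games: An Exact Convergence Criterion for Nash Equilibrium Seeking and its Applications in Energy Management

Claude

*Autonomous unpublished manuscript*

**Abstract**—A multi-cluster aggregative game depends only on the total cost of each cluster. The hierarchical Nash equilibrium seeking algorithm of Chen and Yi is driven by the costs of individual agents, so it also depends on how each total is split. We ask which equilibria the algorithm can reach when the clusters may choose the split. For clusters that are heterogeneous in an explicit, generic sense, we prove that a regular equilibrium can be made linearly attracting if and only if the Jacobian of the pseudo-gradient has positive determinant there. No monotonicity is assumed, and neither the game nor the update rule is changed: quadratic transfers that sum to zero within each cluster suffice. If the determinant is negative, the equilibrium is unstable for every split, network and step size. For quadratic costs both conclusions are global. The split can also select among several equilibria. Both signs occur in the Energy Internet model.

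## I. INTRODUCTION

Many large networks consist of groups that cooperate internally and compete with one another. Their equilibria are determined by the objectives of the groups, but are computed by individual members, each holding one term of the objective. This paper studies how the division of the objective into these terms affects the computation.

### A. Multi-Cluster Games and Stability of Equilibria

In multi-cluster games [2], [3], clusters are the players and agents make the decisions. In aggregative optimization [4], cooperating agents track a gradient with respect to an aggregate. Chen and Yi [1] combined these models. Their coordinators estimate the cluster aggregates by leader-following consensus, as in [5], while their agents run gradient tracking. They prove linear convergence under strong monotonicity. The recent method in [6] allows time-varying networks and restricted strong monotonicity with respect to a Bregman divergence. All these works take the agents' costs as given.

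Without monotonicity, stability is tied to the index of an equilibrium. In [7], index +1 is shown to be necessary for stability under a broad class of dynamics in finite games. In [8], a converse is proved for generic symmetric two-player games by choosing suitable dynamics. In [9], gradient play is preconditioned by a positive definite metric to select equilibria. In [10] and [11], players are given auxiliary filters. Every regular completely mixed equilibrium of a finite game can then be learned [11], although stable filters do not always suffice [11], [12]. These works stabilize an equilibrium by changing the learning rule.

### B. Motivations

Suppose that the members of a cluster make payments to one another that always sum to zero. The cluster's cost is unchanged, and so are all best responses and equilibria. Zero-sum modifications of this kind are used to hide private costs in distributed optimization [13].

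The algorithm of [1] does notice these payments, because it evaluates them at lagging estimates and averages their gradients gradually. One game therefore gives rise to a whole family of iterations. Which equilibria can some member of this family reach? To our knowledge, this question has not been considered.

### C. The Energy Internet

In the application of [1], clusters are regional subnets and agents are energy hubs. A subnet cannot choose the market, but it can choose its internal accounting. We show that this choice can turn divergence into global linear convergence.

### D. Contributions

1. We prove that a regular equilibrium with heterogeneous clusters can be made attracting by a choice of split exactly when its index is +1 (Theorem 1). This includes saddle points of gradient play that no choice of individual step sizes stabilizes.
2. We show that the split determines which equilibria of index +1 attract (Corollary 1). Stabilizing a saddle requires transfers of order $1/\gamma$, where $\gamma$ is the step size, and this order suffices. The heterogeneity assumption cannot be dropped.
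3. We exhibit an Energy Internet game on which the algorithm fails for every split and step size, and another on which a change of split makes it converge.

The necessity proof is a sign argument of the kind known as the odd number limitation [14]. The sufficiency proof uses lag as derivative action, an idea from [10], together with the scaling method of Fisher and Fuller [15] and a theorem of Sourour [16]. The new steps are to identify the preconditioners that transfers produce and to show that this restricted family always suffices.

Section II formulates the problem, Section III describes the algorithm and the transfers, Section IV proves the results, Section V treats the application, and Section VI concludes.

### E. Notation and Preliminaries

We write $\mathbf 1$ for the all-ones vector, $\mathsf e_a$ for a coordinate vector, and $\rho(\cdot)$ for the spectral radius. A matrix is *positive stable* if all its eigenvalues have positive real part. Block matrices are partitioned by cluster unless displayed otherwise. A block matrix is *hollow* if its diagonal blocks vanish. Its $k$th *leading block minor* is the determinant of its first $k$ block rows and columns.

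## II. GAME FORMULATION

### A. Multi-Cluster Aggregative Games

There are $m\ge2$ clusters. Cluster $j$ has $n_j\ge2$ agents, and $n=\sum_jn_j$. Agent $i$ of cluster $j$ chooses $x_i^j\in\mathbb R^q$. Let $x^j=\mathrm{col}_i(x^j_i)$ and $\boldsymbol x=\mathrm{col}_j(x^j)$. The aggregates are $v^j=\frac1{n_j}\sum_ix_i^j$ and $\boldsymbol v=\mathrm{col}_j(v^j)$.

Each agent has a cost $\theta_i^j(x,z)$, with $x\in\mathbb R^q$ and $z=(z^1,\dots,z^m)\in\mathbb R^{mq}$. Cluster $j$ minimizes
$$\theta^j(\boldsymbol x)=\sum_i\theta_i^j(x_i^j,\boldsymbol v)\tag{1}$$
over $x^j$.

**Assumption 1:** Each $\theta_i^j$ is $C^2$, and each $\theta^j$ is convex in $x^j$.

The Nash equilibria are then the zeros of the pseudo-gradient $\Theta$, whose components are
$$\Theta_i^j(\boldsymbol x)=\nabla_x\theta_i^j(x_i^j,\boldsymbol v)+\frac1{n_j}\sum_s\nabla_{z^j}\theta_s^j(x_s^j,\boldsymbol v).\tag{2}$$

### B. Example of the Energy Internet

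In [1], $q=3$, the coordinates represent electricity, heat and gas, and up to a constant
$$\theta_i^j(x,z)=\tfrac12x^TQ_i^jx+(b_i^j-d^j)^Tx+x^TC^j\Big(z^j+a^j\sum_{h\ne j}z^h\Big).\tag{3}$$
Here $C^j$ is a diagonal matrix of price slopes and $a^j\in[0,1]$.

### C. Basic Analysis

A *split* of the game is any family of $C^2$ agent costs that gives the same functions (1). Two splits differ by a *transfer*, that is, by functions $t_i^j$ with $\sum_it_i^j(x_i^j,\boldsymbol v)=0$ for all $\boldsymbol x$ and $j$.

**Lemma 1:** If $p^j$ and $c_i^j$ are $C^2$ and $\sum_ic_i^j=0$, then
$$t_i^j(x,z)=p^j(z)^T(x-z^j)+c_i^j(z)\tag{4}$$
is a transfer. If $n_j\ge3$, every transfer of cluster $j$ has this form.

*Proof:* The first claim follows from $\sum_i(x_i^j-v^j)=0$. Conversely, fix $z$. The function $\sum_it_i^j(x_i,z)$ vanishes whenever the $x_i$ have mean $z^j$. At such points, $\nabla_xt_i^j(x_i,z)=\nabla_xt_s^j(x_s,z)$ for all $i,s$. A third agent can compensate for any choice of $x_i$ and $x_s$, so all these gradients equal one vector $p^j(z)$. Put $c_i^j(z)=t_i^j(z^j,z)$. ∎

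At an equilibrium $\boldsymbol x^*$, let $A$ be the Jacobian of $\Theta$. Its diagonal blocks are the Hessians $A_j=\nabla^2_{x^jx^j}\theta^j$. We call $\boldsymbol x^*$ *regular* if $\det A\neq0$ and every $A_j\succ0$. Its *index* is then the sign of $\det A$. Every regular equilibrium of a monotone game has index +1.

**Assumption 2 (heterogeneity at $\boldsymbol x^*$):** For every $j$ and every nonzero $\nu\in\mathbb R^q$, the $n_j$ components of $A_j(\mathbf 1\otimes\nu)$ are not all equal.

In words, a common shift of a cluster's decisions never changes all its marginal costs equally. This is a property of the game and does not depend on the split. It holds if each cluster has two agents whose matrices $\nabla^2_{xx}\theta_i^j+\nabla^2_{xz^j}\theta_i^j$ have a nonsingular difference. In (3), it suffices that some $Q_i^j-Q_s^j$ be nonsingular for each $j$.

### D. Communication Topology

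Coordinators communicate with weights $W^0=[w^{jh}]$, and the agents of cluster $j$ with weights $W^j=[w^j_{is}]$.

**Assumption 3:** These matrices are symmetric and stochastic, have positive diagonals, and have connected graphs. The estimator gains satisfy $0<\xi^{jh}<w^{jj}/w^{jh}$ whenever $w^{jh}>0$.

The matrix $\tilde W^h=W^0-\mathrm{diag}_j(\xi^{jh}w^{jh})$ is nonnegative, irreducible and substochastic, with a row sum below one. Hence $\rho(\tilde W^h)<1$.

Let $\omega_j<1$ be the largest eigenvalue of $W^j$ on zero-sum vectors. All eigenvalues on that subspace lie in $(-1,\omega_j]$. Our construction uses gains with
$$\xi^{jh}w^{jh}<1-\omega_h\quad\text{for all }j,h.\tag{5}$$
Such gains exist for every network and do not depend on the game.

## III. ALGORITHM DESIGN

We leave the algorithm of [1] unchanged. Coordinator $j$ holds an estimate $\hat{\boldsymbol v}^j=\mathrm{col}_h(\hat v^{j(h)})$ of $\boldsymbol v$. Let $f^j_{i,k}$ and $g^j_{i,k}$ be the values of $\nabla_x\theta_i^j$ and $\nabla_{z^j}\theta_i^j$ at $(x^j_{i,k},\hat{\boldsymbol v}_k^j)$.

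**Algorithm 1** ([1]). Choose $\boldsymbol x_0$ and the $\hat{\boldsymbol v}^j_0$, set $y^j_{i,0}=g^j_{i,0}$, and iterate
$$\begin{aligned}
\hat v^{j(h)}_{k+1}&=\textstyle\sum_sw^{js}\hat v_k^{s(h)}+\xi^{jh}w^{jh}(v_k^h-\hat v_k^{j(h)}),\\
x^j_{i,k+1}&=x^j_{i,k}-\gamma(f^j_{i,k}+y^j_{i,k}),\\
y^j_{i,k+1}&=\textstyle\sum_sw^j_{is}y^j_{s,k}+g^j_{i,k+1}-g^j_{i,k}.
\end{aligned}\tag{6}$$

Let $E_k=\|\boldsymbol x_k-\boldsymbol x^*\|+\sum_j\|\hat{\boldsymbol v}^j_k-\boldsymbol v^*\|$. We call $\boldsymbol x^*$ *stable* if $\sup_kE_k\to0$ as $E_0\to0$. We call it *attracting* if there are $c>0$ and $\varrho<1$ such that $E_k\le c\varrho^kE_0$ whenever $E_0$ is small enough. Both notions use the prescribed initialization of the tracker.

What we design is the split. We add to the given costs the transfer
$$t_i^j(x,z)=\frac1\gamma(z^j)^T\Big(K_j(x-z^j)+\sum_{h\ne j}T_i^{jh}z^h\Big)+(\sigma_i^j)^Tz^j,\tag{7}$$
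where $K_j,T_i^{jh}\in\mathbb R^{q\times q}$, $\sum_iT_i^{jh}=0$ and $\sum_i\sigma_i^j=0$. It has the form (4), and implementing it requires no additional states or messages during the iteration.

## IV. MAIN RESULTS

Assumptions 1 and 3 hold throughout this section, and $\boldsymbol x^*$ is a regular equilibrium.

### A. Preliminary Results

Let $J$ replace each agent's vector by the mean over its cluster. Put $J_\perp=I-J$ and $\mathcal Y=\ker J$. Define
$$\boldsymbol W=\mathrm{diag}_j(W^j\otimes I_q),\quad \tilde{\boldsymbol W}=\mathrm{diag}_h(\tilde W^h\otimes I_q),\quad L\boldsymbol x=\mathrm{col}_h(\mathbf 1_m\otimes v^h).$$
Inverses and determinants of $I-\boldsymbol W$ and $I-W^j$ are always taken on zero-sum vectors.

Stack the estimates into $\hat v$, grouped by $h$, and put $r=y-g$. Algorithm 1 becomes
$$\begin{aligned}
\boldsymbol x_{k+1}&=\boldsymbol x_k-\gamma(f_k+g_k+r_k),\\
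\hat v_{k+1}&=\tilde{\boldsymbol W}\hat v_k+(I-\tilde{\boldsymbol W})L\boldsymbol x_k,\\
r_{k+1}&=\boldsymbol Wr_k-(I-\boldsymbol W)g_k,\qquad r_0=0.
\end{aligned}\tag{8}$$
This is a $C^1$ map on $\mathbb R^{nq}\times\mathbb R^{m^2q}\times\mathcal Y$. It has the fixed point $\zeta^*=(\boldsymbol x^*,L\boldsymbol x^*,-J_\perp g^*)$, where $g^*$ is the value of $g$ at equilibrium. Let $\mathcal J$ be its Jacobian there.

In the coordinates $\tilde v=\hat v-L\boldsymbol x$ and $\eta=\gamma(r+J_\perp g)$, the iteration reads
$$\begin{aligned}
\boldsymbol x_{k+1}&=\boldsymbol x_k-\gamma(f_k+Jg_k)-\eta_k,\\
\tilde v_{k+1}&=\tilde{\boldsymbol W}\tilde v_k-L(\boldsymbol x_{k+1}-\boldsymbol x_k),\\
\eta_{k+1}&=\boldsymbol W\eta_k+\gamma J_\perp(g_{k+1}-g_k).
\end{aligned}\tag{9}$$
Regard $f$ and $g$ as functions of $(\boldsymbol x,\tilde v)$. At $(\boldsymbol x^*,0)$, set
$$\Phi=\gamma\,\partial_{\tilde v}(f+Jg),\qquad G_1=\gamma\,\partial_{\boldsymbol x}J_\perp g,\qquad G_2=\gamma\,\partial_{\tilde v}J_\perp g .$$

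**Lemma 2:** The matrix $I-\mathcal J$ is similar to $\mathcal L^{-1}\mathcal U$, where
$$\mathcal L=\begin{pmatrix}I&0&0\\L&I&0\\-G_1&-G_2&I\end{pmatrix},\qquad
\mathcal U=\begin{pmatrix}\gamma A&\Phi&I\\0&I-\tilde{\boldsymbol W}&0\\0&0&I-\boldsymbol W\end{pmatrix},\tag{10}$$
and the upper right block is the inclusion of $\mathcal Y$. In particular, for every split,
$$\det(I-\mathcal J)=\gamma^{nq}\det A\,\det(I-\tilde{\boldsymbol W})\det(I-\boldsymbol W).\tag{11}$$

*Proof:* By (2), $f+Jg=\Theta(\boldsymbol x)$ when $\tilde v=0$. So the linearization of (9) is $\mathcal L(\psi_{k+1}-\psi_k)=-\mathcal U\psi_k$, with $\psi=(\boldsymbol x-\boldsymbol x^*,\tilde v,\eta)$. Both factors are block triangular. ∎

The restriction $r_0=0$ requires some care in passing from eigenvalues to trajectories.

**Lemma 3:**

1. If $\rho(\mathcal J)<1$ and $J_\perp g^*=0$, then $\boldsymbol x^*$ is attracting.
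2. If $\rho(\mathcal J)>1$, then $\boldsymbol x^*$ is not stable.
3. Suppose the agents' costs are quadratic. If $\rho(\mathcal J)<1$, Algorithm 1 converges linearly to $\boldsymbol x^*$ from every initial point. If $\rho(\mathcal J)>1$, then $\boldsymbol x_k$ is unbounded for all $(\boldsymbol x_0,\hat v_0)$ outside a proper affine subspace.

*Proof:* Part 1 follows by linearization, since $\zeta^*$ then lies in $\{r=0\}$. The first claim of part 3 holds because (8) is affine.

Now let $\ell$ be a left eigenvector of $\mathcal J$ with eigenvalue $|\lambda|>1$. It cannot vanish on $\{r=0\}$, since otherwise $\lambda$ would be an eigenvalue of $\boldsymbol W$.

In the quadratic case, the state $\zeta_k$ satisfies $\ell^T(\zeta_k-\zeta^*)=\lambda^k\ell^T(\zeta_0-\zeta^*)$. The last factor is a nonconstant affine function of $(\boldsymbol x_0,\hat v_0)$. By (8), bounded decisions imply a bounded state. This proves part 3.

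For part 2, if $J_\perp g^*\ne0$, then $E_0=0$ gives $\boldsymbol x_1=\boldsymbol x^*-\gamma J_\perp g^*\neq\boldsymbol x^*$. So assume $J_\perp g^*=0$. By the last line of (8), stability would keep the whole state near $\zeta^*$.

Write $\zeta-\zeta^*=\zeta'+\zeta''$ along the spectral subspaces of $\mathcal J$ for moduli $>1$ and $\le1$. Choose norms on them with $\|\mathcal J\zeta'\|\ge\alpha\|\zeta'\|$ and $\|\mathcal J\zeta''\|\le\alpha'\|\zeta''\|$, where $\alpha>\alpha'>1$. Some ray from $\zeta^*$ in $\{r=0\}$ has $\zeta'\ne0$. After rescaling one norm, this ray lies in the cone $\|\zeta'\|\ge\|\zeta''\|$.

On this cone and near $\zeta^*$, each component of the linearization error is at most $\frac12(\alpha-\alpha')\|\zeta'\|$. So the cone is preserved, and $\|\zeta'\|$ grows by a factor of at least $\frac12(\alpha+\alpha')$ per step until the state leaves a fixed neighborhood. This contradicts stability. ∎

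**Lemma 4:** Consider a sequence of splits and step sizes with $\gamma\to0$, along which $\Phi,G_1,G_2$ converge. Using their limits, define
$$M=I-\Phi(I-\tilde{\boldsymbol W})^{-1}L+(I-\boldsymbol W)^{-1}G_1\tag{12}$$
and the linear map
$$\mathcal F(\tilde v,\eta)=\big(\tilde v^+,\ \boldsymbol W\eta+G_1d+G_2(\tilde v^+-\tilde v)\big),$$
where $d=-\Phi\tilde v-\eta$ and $\tilde v^+=\tilde{\boldsymbol W}\tilde v-Ld$. Suppose that $M$ is invertible and $\rho(\mathcal F)<1$.

If $M^{-1}A$ is positive stable, then eventually $\rho(\mathcal J)<1$. If $M^{-1}A$ has an eigenvalue with negative real part, then eventually $\rho(\mathcal J)>1$.

*Proof:* The matrix $I-\mathcal L^{-1}\mathcal U$ tends to a block triangular matrix with diagonal blocks $I_{nq}$ and $\mathcal F$. So all but $nq$ eigenvalues of $\mathcal J$ eventually lie inside the unit disc.

The number $1-\gamma s$ is an eigenvalue exactly when $\det(\gamma s\mathcal L-\mathcal U)=0$. After division of the first block column by $\gamma$, this polynomial in $s$ converges to
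$$\det\begin{pmatrix}sI-A&-\Phi&-I\\sL&-(I-\tilde{\boldsymbol W})&0\\-sG_1&0&-(I-\boldsymbol W)\end{pmatrix}.$$
By a Schur complement, the limit is a nonzero multiple of $\det(sM-A)$. By Hurwitz's theorem, the remaining eigenvalues are $1-\gamma(s+o(1))$, where $s$ runs over the eigenvalues of $M^{-1}A$. ∎

We next give three matrix lemmas. The first is the standard separation of time scales.

**Lemma 5:** Let $Y_{11},Y_{12},Y_{21},Y_{22}$ depend continuously on $\epsilon\ge0$. Suppose that $Y_{11}$ and $S=Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}$ are positive stable at $\epsilon=0$. Then
$$Y_\epsilon=\begin{pmatrix}Y_{11}/\epsilon&Y_{12}/\epsilon\\Y_{21}&Y_{22}\end{pmatrix}$$
is positive stable for all small $\epsilon>0$.

*Proof:* Let $Y_{11}$ have order $p$. Then $p$ eigenvalues of $\epsilon Y_\epsilon$ tend to those of $Y_{11}(0)$. Since $\epsilon^p\det(Y_\epsilon-sI)\to\det Y_{11}(0)\det(S(0)-sI)$, the other eigenvalues of $Y_\epsilon$ tend to those of $S(0)$. ∎

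**Lemma 6:** Let $Y$ be a real matrix with $q\times q$ blocks and positive leading block minors. Let $S_k$ be the Schur complement of the first $k-1$ blocks in its $k$th leading block submatrix, with $S_1=Y_{11}$. Suppose that no $S_k$ is a negative multiple of $I$. Then $(D^0)^{-1}Y$ is positive stable for some real block diagonal $D^0$ with positive eigenvalues.

*Proof:* Sourour's theorem [16] states that a nonscalar invertible matrix over a field is a product of two matrices with arbitrarily prescribed eigenvalues in that field, provided that the product of all these eigenvalues equals its determinant. Since $\det S_k>0$, we can write $S_k=\bar D_k\bar S_k$ with both factors having positive eigenvalues. For a positive multiple of $I$ this is trivial.

Take $D^0=\mathrm{diag}(\tau_k\bar D_k)$ with $\tau_1=1$. Let $Y^{(k)}$ be the $k$th leading block submatrix of $(D^0)^{-1}Y$, so that $Y^{(1)}=\bar S_1$. If $Y^{(k-1)}$ is positive stable, Lemma 5 applies to $\tau_kY^{(k)}$ with $\epsilon=1/\tau_k$ and Schur complement $\bar S_k$. Thus $Y^{(k)}$ is positive stable for large $\tau_k$. ∎

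The next lemma removes the hypothesis on the intermediate minors.

**Lemma 7:** Let $B$ be a real $mq\times mq$ matrix with identity diagonal blocks and $\det B>0$. After a renumbering of the blocks, there is a nonempty open set of real hollow matrices $\delta$ such that

1. $\det(B+\Xi\delta)\ne0$ for every complex diagonal $\Xi$ with $\|\Xi\|\le1$;
2. all leading block minors of $B+\delta$ are positive.

*Proof:* Both conditions are open, the first by compactness, so it suffices to find one $\delta$. If $B^{-1}$ is block diagonal, then $B=I$ and $\delta=0$ works. Otherwise, choose indices $a,b$ in different blocks such that $\phi=B^{-1}\mathsf e_a$ has $\phi_b\ne0$. Number the blocks so that $a$ is in the first and $b$ is in the last.

Let $\delta'$ be any hollow matrix on the first $m-1$ blocks. Extend it by zeros, except for the entries
$$\delta_{cb}=-\frac1{\phi_b}\sum_{c'}\delta'_{cc'}\phi_{c'}$$
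with $c$ in the first $m-1$ blocks. Then $\delta$ is hollow and $\delta\phi=0$.

Column $a$ of $\Xi\delta B^{-1}$ therefore vanishes, so
$$\det(B+\Xi\delta)=\det B\,\det(I+\Xi\delta B^{-1})$$
does not depend on row $a$ of $\delta'$. Hence condition 1 holds whenever the other rows of $\delta'$ are small enough, *however large row $a$ is*. Taking $\Xi=tI$ with $t\in[0,1]$ then gives $\det(B+\delta)>0$. The first leading block minor equals $1$.

For $2\le k\le m-1$, choose an index $b_k$ in block $k$. Consider the cofactor of the entry $(a,b_k)$ in the $k$th leading block submatrix of $B+\delta$. It is a polynomial in the rows of $\delta'$ other than $a$. It is not identically zero, because it equals $-1$ when that submatrix is $I+\mathsf e_{b_k}\mathsf e_a^T$. Choose those rows small and such that all these cofactors are nonzero.

Now choose $\delta'_{ab_2},\dots,\delta'_{ab_{m-1}}$ in turn, with the rest of row $a$ equal to zero. The $k$th minor is a nonconstant affine function of $\delta'_{ab_k}$, so it can be made positive. Later choices do not affect it. ∎

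### B. Convergence Analysis

We begin with the obstructions.

**Proposition 1:**

1. If $\boldsymbol x^*$ has index $-1$, then $\mathcal J$ has a real eigenvalue greater than $1$ for every split, all gains and every $\gamma>0$.
2. Whatever the index, for every $\gamma>0$ some transfer (7) gives $\rho(\mathcal J)>1$.
3. For a split, let $\mu=\max_{i,j}\|\nabla^2\theta_i^j(x_i^{j*},\boldsymbol v^*)\|$. There is $c>0$, independent of the split, such that the following holds whenever $\gamma\mu\le c$. If $A$ is positive stable, then $\rho(\mathcal J)<1$. If $A$ has an eigenvalue with negative real part, then $\rho(\mathcal J)>1$.

*Proof:* For part 1, (11) shows that $\det(\lambda I-\mathcal J)$ is negative at $\lambda=1$. It is positive for large $\lambda$.

For part 2, take $K_j=\kappa I$ and $T_i^{jh}=0$. By (8), this changes the trace of $\mathcal J$ by $-\kappa nq$. Take $\kappa$ large.

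If part 3 failed, there would be counterexamples with $\gamma\mu\to0$. The norms of $\gamma A,\Phi,G_1,G_2$ are $O(\gamma\mu)$, and $A\neq0$ is fixed. So $\gamma,\Phi,G_1,G_2\to0$. Then $M=I$, and $\mathcal F=\mathrm{diag}(\tilde{\boldsymbol W},\boldsymbol W|_{\mathcal Y})$ has spectral radius below one. This contradicts Lemma 4. ∎

We now identify the matrices $M$ that the transfers (7) produce. Write $x^j=\mathbf 1\otimes v^j+u^j$ with $u\in\mathcal Y$, and use $(\boldsymbol v,u)$ as coordinates. Define
$$\pi^h=(I-\tilde W^h)^{-1}\mathbf 1,\qquad \ell_h=(\pi^h)_h .$$
The number $\ell_h$ is the lag with which coordinator $h$ estimates its own aggregate.

**Proposition 2:** Suppose that (5) holds. Let $D=\mathrm{diag}(D_j)$ be real with all eigenvalues in $(0,1)$, and let $N:\mathbb R^{mq}\to\mathcal Y$ be any hollow linear map. Add the transfer (7) with
$$K_j=(D_j-I)/\ell_j,\qquad \mathrm{col}_i(T_i^{jh})=\big((I-W^j)\otimes I_q\big)N_{jh}.$$
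As $\gamma\to0$, the hypotheses of Lemma 4 hold, and
$$M=\begin{pmatrix}D&0\\N&\Omega(D)\end{pmatrix},\qquad
\Omega(D)=\mathrm{diag}_j\big(I+\ell_j^{-1}(I-W^j)^{-1}\otimes(D_j-I)\big).\tag{13}$$
Moreover, $\Omega_0=\Omega(0)$ is symmetric positive definite on $\mathcal Y$.

*Proof:* The original costs contribute $O(\gamma)$ to $\Phi,G_1,G_2$. Differentiating (7) gives the limits
$$(\Phi\tilde v)^j_i=-K_j\tilde v^{j(j)},\qquad
(G_1\boldsymbol x)_i^j=K_ju_i^j+\sum_{h\ne j}T_i^{jh}v^h,\qquad
(G_2\tilde v)_i^j=\sum_{h\ne j}T_i^{jh}\tilde v^{j(h)}.$$
The $j(j)$ component of $(I-\tilde{\boldsymbol W})^{-1}L\boldsymbol x$ is $\ell_jv^j$. Substitution in (12) gives (13).

By (5), $(I-\tilde W^h)\mathbf 1<(1-\omega_h)\mathbf 1$ entrywise. Multiplying by the positive matrix $(I-\tilde W^h)^{-1}$ yields
$$1/\ell_h<1-\omega_h.\tag{14}$$
Hence $\Omega_0\succ0$, and $\Omega(D)$ has positive eigenvalues. So $M$ is invertible.

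In the definition of $\mathcal F$, we have $d_i^j=K_j\tilde v^{j(j)}-\eta_i^j$. Its cluster mean does not involve $\eta$. So $\mathcal F$ is block triangular, with diagonal blocks
$$\tilde W^h\otimes I-\mathbf 1\mathsf e_h^T\otimes K_h,\qquad W^j\otimes I-I\otimes K_j,$$
the latter acting on zero-sum vectors.

Every eigenvalue $\kappa$ of $-K_h$ lies in $(0,1/\ell_h)$. By (14), the blocks of the second kind have eigenvalues in $(-1,1)$. Triangularizing $K_h$ reduces a block of the first kind to the nonnegative matrices $\tilde W^h+\kappa\mathbf 1\mathsf e_h^T$. These satisfy
$$(\tilde W^h+\kappa\mathbf 1\mathsf e_h^T)\pi^h=\pi^h-(1-\kappa\ell_h)\mathbf 1<\pi^h .$$
Since $\pi^h>0$, their spectral radii are below one. ∎

Transfers therefore precondition gradient play, but only through the restricted family (13). The matrix $D$ is block diagonal, and $N$ acts only on the differences between agents. Heterogeneity allows those differences to feed back into the aggregates.

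**Proposition 3:** Suppose that (5) and Assumption 2 hold and that $\det A>0$. Then $D$ and $N$ in Proposition 2 can be chosen so that $M^{-1}A$ is positive stable.

*Proof:* *Step 1: factorization of $A$.* For $h\neq j$, $\Theta^j$ depends on $x^h$ only through $v^h$. In the coordinates $(\boldsymbol v,u)$ we therefore have
$$A=\begin{pmatrix}P&F\\F'&H\end{pmatrix}\begin{pmatrix}B&0\\R&I\end{pmatrix}.\tag{15}$$
The first factor represents $\mathrm{diag}(A_j)$, so $P,F,F',H$ are block diagonal. The matrix $B$ has identity diagonal blocks, and $R$ is hollow.

Since each $A_j$ is symmetric positive definite, $F_j'=n_jF_j^T$, and both $P$ and $\tilde H=H-F'P^{-1}F$ are symmetric positive definite. Also $\det B>0$. Assumption 2 says that $F'$ is injective. Thus $\Gamma=P^{-1}F$ is surjective.

*Step 2: a basis of internal modes.* The block diagonal matrix $\Lambda=\Omega_0^{-1}\tilde H$ is diagonalizable with positive eigenvalues. In each cluster, choose $q$ eigenvectors whose images under $\Gamma_j$ form a basis of $\mathbb R^q$. Collect them as the columns of a block diagonal matrix $U$. Then
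$$\Lambda U=U\,\mathrm{diag}(\lambda_a),\qquad\lambda_a>0,$$
and $V=\Gamma U$ is block diagonal and invertible.

Apply Lemma 7 to $\hat B=V^{-1}BV$, and put
$$X=U\delta V^{-1},\qquad Z=B+\Gamma X=V(\hat B+\delta)V^{-1}.$$
The matrix $X$ is hollow, and $PZ$ has positive leading block minors.

*Step 3: choice of $D$.* We first arrange the remaining hypothesis of Lemma 6 for $Y=PZ$. It is automatic if $q=1$, and it always holds for $S_1=P_1$.

Let $q,k\ge2$. As $\delta$ ranges over all hollow matrices, $Z$ ranges over all matrices with identity diagonal blocks. If the only nonzero off-diagonal blocks are $Z_{1k}$ and $Z_{k1}$, then $S_k=P_k(I-Z_{k1}Z_{1k})$, which can be any matrix. So the rational function $\delta\mapsto S_k$ is not identically scalar. We may therefore choose $\delta$ in the open set of Lemma 7 so that none of $S_2,\dots,S_m$ is scalar.

Lemma 6 now gives $D^0$ with $(D^0)^{-1}PZ$ positive stable. Take $D=\epsilon D^0$, whose eigenvalues lie in $(0,1)$ for small $\epsilon>0$.

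*Step 4: choice of $N$.* Take $N=\Omega(D)(R-X)$, which is hollow. Multiply both $M$ and $A$ on the right by $\begin{pmatrix}I&0\\X-R&I\end{pmatrix}$. This shows that $M^{-1}A$ is similar to
$$\begin{pmatrix}\epsilon D^0&0\\0&\Omega(\epsilon D^0)\end{pmatrix}^{-1}A_X,\qquad
A_X=\begin{pmatrix}PZ&F\\F'B+HX&H\end{pmatrix}.$$
This matrix has the form in Lemma 5, with $Y_{11}=(D^0)^{-1}PZ$ positive stable. Let $S$ be its Schur complement at $\epsilon=0$.

*Step 5: stability of $S$.* The polynomial $\det(sI+S)$ is a nonzero constant multiple of $\chi(s)=\det\big(A_X+\mathrm{diag}(0,s\Omega_0)\big)$. Subtract $F'P^{-1}$ times the first block row from the second. For $\operatorname{Re}s\ge0$, this gives
$$\begin{aligned}
\chi(s)&=\det\begin{pmatrix}PZ&P\Gamma\\\tilde HX&s\Omega_0+\tilde H\end{pmatrix}\\
&=\det P\,\det\Omega_0\,\det(sI+\Lambda)\,\det\big(B+s\Gamma(sI+\Lambda)^{-1}X\big)\\
&=\det P\,\det\Omega_0\,\det(sI+\Lambda)\,\det\big(\hat B+\Xi(s)\delta\big),
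\end{aligned}$$
where $\Xi(s)=\mathrm{diag}\big(s/(s+\lambda_a)\big)$. Since $\|\Xi(s)\|\le1$, Lemma 7 shows that $\chi(s)\ne0$. So $S$ is positive stable, and Lemma 5 completes the proof for small $\epsilon$. ∎

**Theorem 1:** Suppose Assumptions 1 and 3 hold. Let $\boldsymbol x^*$ be a regular equilibrium at which Assumption 2 holds. The following are equivalent.

**(a)** $\boldsymbol x^*$ has index $+1$.

**(b)** For some split, some gains and some $\gamma>0$, $\boldsymbol x^*$ is stable under Algorithm 1.

**(c)** For all gains satisfying (5), there is $\bar\gamma>0$ such that, for every $\gamma\in(0,\bar\gamma)$, a transfer of the form (7) makes $\boldsymbol x^*$ attracting.

If the costs are quadratic and (a) holds, one may take $\sigma=0$ in (7) and obtain linear convergence from every initial point. The transfer then does not depend on the linear terms of the costs. If (a) fails, then under every quadratic split, all gains and every $\gamma>0$, the decisions are unbounded for almost every initial point.

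*Proof:* Clearly (c) implies (b). Proposition 1(1) and Lemma 3(2) show that (b) implies (a).

Assume (a). Propositions 2 and 3 give matrices $K_j,T_i^{jh}$ that do not depend on $\gamma$. By Lemma 4, $\rho(\mathcal J)<1$ for all small $\gamma$. The vector $\sigma$ shifts $g$ by an arbitrary constant in $\mathcal Y$ and leaves $\mathcal J$ unchanged. Choose it so that $J_\perp g^*=0$. Lemma 3(1) gives (c).

The quadratic statements follow from Lemma 3(3), since $K_j$ and $T_i^{jh}$ depend on the game only through $A$. ∎

**Corollary 1:** Let $\mathcal E$ be a finite set of regular equilibria satisfying Assumption 2. Let $\mathcal E'\subseteq\mathcal E$ be any subset whose elements have index $+1$, and suppose that (5) holds. For every sufficiently small $\gamma$, there is a split under which all equilibria in $\mathcal E'$ are attracting and none in $\mathcal E\setminus\mathcal E'$ is stable.

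*Proof:* At a regular equilibrium each best response is unique, by convexity and $A_j\succ0$. Distinct elements of $\mathcal E$ therefore have distinct aggregates.

For each element, take the transfer from Theorem 1(c) or Proposition 1(2), as required. Multiply it by a smooth function of $z$ that equals one near its aggregate and vanishes near the others. The products are transfers, and so is their sum. Stability and attraction are local properties, so the sum has the required effect. ∎

**Remark 1 (existence):** Suppose that $\boldsymbol x^T\Theta(\boldsymbol x)>0$ on a sphere centered at the origin, and that all equilibria inside it are regular and satisfy Assumption 2. Their indices sum to the Brouwer degree, which is $1$. So every such game, monotone or not, has an equilibrium to which Theorem 1(c) applies.

**Remark 2 (heterogeneity is needed):** Take $q=1$ and four clusters with $n_j\ge3$, paired as $\{1,2\}$ and $\{3,4\}$. Let $\theta_i^j=\frac12x^2+2xz^{j'}$, where $j'$ is the partner of $j$. The unique equilibrium is $0$, and $\det A=(1-4)^2>0$.

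By Lemma 1, under any split the linearized aggregates obey
$$v^j_{k+1}=v_k^j-\gamma\big(v_k^j+2v_k^{j'}+2\tilde v_k^{j(j')}-\partial_{z^j}p^j(0)\,\tilde v_k^{j(j)}\big).$$
So $v^1$, $v^2$ and their estimates form a closed subsystem. As in Lemma 2, its characteristic polynomial at $1$ equals
$$-3\gamma^2\det(I-\tilde W^1)\det(I-\tilde W^2)<0.$$
Hence no split is stabilizing.

Now replace $\frac12x^2$ by $\frac12\alpha_i^jx^2$, where in each cluster the $\alpha_i^j>0$ are not all equal and have harmonic mean one. Each pair still has a Jacobian with negative determinant, so no choice of positive individual step sizes stabilizes gradient play. Nevertheless, Theorem 1(c) now applies.

**Remark 3 (information used):** In general, the construction uses the full matrix $A$, and for nonquadratic costs also the equilibrium gradients. It is an offline design. There is a useful exception when $B$ in (15) is positive stable, that is, when the continuous-time best-response dynamics of the aggregates have a stable linearization. Steps 4 and 5 then apply with $X=0$ and $D^0=P$, even without Assumption 2. Given a common small $\epsilon$, each cluster obtains $K_j$ and $T_i^{jh}$ from its own Hessians and the network data.

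## V. APPLICATION TO THE ENERGY INTERNET

We give a family of games (3) in which both indices occur. All calculations are exact. Take two subnets of equal size, with $a^1=a^2=1$ and arbitrary $b_i^j,d^j$. For $t\ge1$, let
$$\Psi=\mathrm{diag}(1,t^{-1},t^{-2}),\qquad
\Sigma=\begin{pmatrix}6&4&2\\4&6&4\\2&4&6\end{pmatrix}\succ0,\qquad
\Pi=\begin{pmatrix}0&0&1\\0&1&0\\1&0&0\end{pmatrix}.$$
Choose $\alpha_i>0$, not all equal, with harmonic mean one. Set
$$C^1=\Psi^2,\quad Q_i^1=\alpha_i\Psi\Sigma\Psi,\qquad C^2=\Pi C^1\Pi,\quad Q_i^2=\Pi Q_i^1\Pi .$$
The carrier with the steepest price in one subnet thus has the flattest price in the other. Both subnet costs are strongly convex in their own decisions, and Assumption 2 holds.

The subspaces $\{x_i^2=\pm\Pi x_i^1\text{ for all }i\}$ are invariant under $A$. On them, $A$ acts as
$$A_\pm=\mathrm{diag}_i(Q_i^1)+\tfrac1{n_1}\mathbf 1\mathbf 1^T\otimes C^1(2I\pm\Pi).$$
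By the matrix determinant lemma, $\det A_\pm$ is a positive multiple of
$$\det\big(\Sigma+2I\pm\Psi\Pi\Psi^{-1}\big)=280\pm59-2(t^2+t^{-2}).\tag{16}$$

### A. Case 1: Subnets That No Split Can Stabilize

For $t=12$, the two values in (16) have opposite signs. The game has a unique equilibrium, and its index is $-1$. By Theorem 1, Algorithm 1 diverges from almost every initial point, for every step size and all networks and gains allowed by Assumption 3. No transfer makes the equilibrium stable.

### B. Case 2: Subnets Stabilized by Transfers

For $t=14$, both values in (16) are negative. Each of $A_\pm$ has a negative eigenvalue, so the unique equilibrium is a saddle of gradient play. With the split (3), Proposition 1(3) and Lemma 3 give divergence from almost every initial point for all small step sizes.

However, $\det A>0$. For gains satisfying (5) and every sufficiently small step size, Theorem 1 gives a transfer under which Algorithm 1 converges globally and linearly. The same transfer works for all $b_i^j$ and $d^j$, so it need not be redesigned when these data change.

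## VI. CONCLUSION

The convergence of hierarchical Nash equilibrium seeking depends on how each cluster divides its cost, although the game does not. For heterogeneous clusters, we proved that the index is the only obstruction to stabilizing a regular equilibrium by changing that division. The construction uses small step sizes, the gain condition (5) and, in general, global curvature information. For nonquadratic costs it is local. It remains open whether (5) can be removed, and which rate the best split attains at a prescribed step size under the constraint (11).
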